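\documentclass[11pt]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\aff}{\operatorname{aff}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\affX}{\aff_{\X}}
\newcommand{\affY}{\aff_{\Y}}
\newcommand{\mphi}{\bm\Phi}
\newcommand{\A}{\mathbf A}
\newcommand{\I}{\mathbf I}
\newcommand{\U}{\mathbf U}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bL}{\mathbf L}
\newcommand{\bM}{\mathbf M}
\newcommand{\bR}{\mathbf R}
\newcommand{\e}{\mathbf e}
\newcommand{\F}{\mathrm F}
\newcommand{\T}{\mathrm T}

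\begin{document}
\title{Subspace RIP Through a Single Identity Between Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dimensionality reduction map has the subspace Restricted Isometry Property
if it changes distances between subspaces by a small relative error only.
Xu, Li and Gu showed that near-isometry on a subspace containing the given ones is enough for this property.
We give a proof of their theorem in a few lines.
One identity between orthogonal projections relates the original pair of subspaces to its image,
and the theorem follows on taking Frobenius norms.
The proof uses no principal angles, orthogonalization, spectral theorem or variational principle.
It covers every distortion $\delta<1$ and gives the universal constant of the theorem its optimal value, $8/3$.
\end{abstract}

\section{Introduction}
This paper is about the reason why a linear map that nearly preserves lengths
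also nearly preserves distances between subspaces.
The error should be proportional to the distance itself, however small that is,
and the factor of proportionality should not grow with the dimensions.
We first recall where this question comes from and how it has been answered.

\subsection{Background}
When data lie on a union of low-dimensional subspaces,
the difficulty of clustering them is governed by the \emph{affinity} between the subspaces \cite{SC}.
One therefore wants to know that compressing the data has little effect on affinity.
For Gaussian matrices this was established by Li and Gu \cite{LG} and by Li, Liu and Gu \cite{LLG},
and the phenomenon is known as the subspace Restricted Isometry Property (subspace RIP).
Xu, Li and Gu \cite{XLG} then found a deterministic theorem behind it:
the matrix only has to be a near-isometry on the sum of the two subspaces.
Their proof follows a principal basis through Gram--Schmidt orthogonalization and takes several pages.

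Later approaches control the principal angles individually.
Jiao, Li and Gu \cite{JLG} did so for Johnson--Lindenstrauss matrices by means of the min-max theorem,
and observed that preservation of affinity follows.
Recently, in work on model reduction, Alber, Bachmayr, Scheichl and Yang \cite[Proposition 5.7]{ABSY}
showed that an isomorphism distorts the sine of each principal angle
between two subspaces of equal dimension by at most its condition number.
Squaring and summing such bounds is the shortest earlier route to the theorem that we know.

\subsection{Our Contribution}
We prove the theorem of \cite{XLG} at full strength, directly from the definition of affinity as a trace.
The proof consists of the identity \eqref{eq:identity}
and the elementary norm inequality of Lemma \ref{lem:frob}, and it relies on no cited result.
It yields a two-sided bound in terms of the condition number, which we show to be sharp.
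For equal dimensions that bound also follows from \cite{ABSY},
so our contribution is the argument rather than the bound.

\subsection{Notations and Conventions}
All spaces are finite-dimensional, real and Euclidean.
For a linear map $\bM$ with adjoint $\bM^{\T}$,
we write $\|\bM\|=s_{\max}(\bM)$ and $s_{\min}(\bM)$
for the maximum and the minimum of $\|\bM\mathbf x\|$ over unit vectors $\mathbf x$.
The Frobenius norm is given by
$\|\bM\|_{\F}^2=\tr(\bM^{\T}\bM)=\sum_j\|\bM\e_j\|^2$,
where $(\e_j)$ is any orthonormal basis of the domain.
The symbol $\mathcal P_{\X}$ stands for the orthogonal projection with range $\X$.

\subsection{Organization}
Section \ref{sec:prelim} contains the definitions and the statement from \cite{XLG}.
Section \ref{sec:main} states the version we prove, and Section \ref{sec:examples} illustrates it.
The proof is in Section \ref{sec:proof}.
Section \ref{sec:discussions} compares it with earlier ones, and Section \ref{sec:conclusion} concludes.

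\section{Preliminaries}\label{sec:prelim}
We use the definitions of \cite{XLG}.

\begin{definition}
The \emph{affinity} and the \emph{projection Frobenius-norm distance}
of two subspaces $\X_1,\X_2$ are the nonnegative numbers given by
\[
  \aff^2(\X_1,\X_2)=\tr(\mathcal P_{\X_1}\mathcal P_{\X_2}),\qquad
  D^2(\X_1,\X_2)=\tfrac12\|\mathcal P_{\X_1}-\mathcal P_{\X_2}\|_{\F}^2 .
\]
\end{definition}

Both can be computed inside any subspace that contains $\X_1$ and $\X_2$,
because the two projections vanish on its orthogonal complement.
With $d_i=\dim\X_i$, expanding the square gives
\begin{equation}\label{eq:dist}
  D^2(\X_1,\X_2)=\tfrac12(d_2-d_1)+\bigl(d_1-\aff^2(\X_1,\X_2)\bigr).
\end{equation}

Our only tool is the following standard inequality.

\begin{lemma}\label{lem:frob}
Composable linear maps satisfy $\|\bL\bM\bR\|_{\F}\le\|\bL\|\,\|\bM\|_{\F}\,\|\bR\|$.
\end{lemma}
\begin{proof}
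Summing $\|\bL\bM\e_j\|^2\le\|\bL\|^2\|\bM\e_j\|^2$ over $j$ handles a factor on the left.
A factor on the right is handled by passing to adjoints, which changes neither norm.
\end{proof}

Here is the result to be reproved.

\begin{theorem}[{\cite[Theorem 2]{XLG}}]\label{thm:xlg}
There is a universal constant $C$ with the following property.
Take subspaces $\X_1,\X_2\subseteq\X\subseteq\mathbb R^N$ with $d_i=\dim\X_i$ and $d_1\le d_2$,
and let the columns of $\U$ be an orthonormal basis of $\X$.
If $\mphi\in\mathbb R^{n\times N}$ and $\delta\in(0,1/4)$ satisfy
\begin{equation}\label{eq:near}
  1-\delta<s_{\min}^2(\mphi\U)\le s_{\max}^2(\mphi\U)<1+\delta,
\end{equation}
then
\[
  \bigl|\affY^2-\affX^2\bigr|\le C\,(d_1-\affX^2)\,\delta,
\]
where $\Y_i=\mphi\X_i$, $\affX=\aff(\X_1,\X_2)$ and $\affY=\aff(\Y_1,\Y_2)$.
\end{theorem}

\section{Main Theorem}\label{sec:main}
We keep the notation of Theorem \ref{thm:xlg} and prove it in the following explicit form.

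\begin{theorem}\label{thm:main}
Let $\mphi$ be any matrix that is injective on $\X$,
and put $\kappa=s_{\max}(\mphi\U)/s_{\min}(\mphi\U)$. Then
\begin{equation}\label{eq:two-sided}
  \kappa^{-2}\,(d_1-\affX^2)\le d_1-\affY^2\le\kappa^2\,(d_1-\affX^2).
\end{equation}
In particular, if \eqref{eq:near} holds for some $\delta\in(0,1)$, then
\begin{equation}\label{eq:main}
  \bigl|\affY^2-\affX^2\bigr|\le\frac{2\delta}{1-\delta}\,(d_1-\affX^2),
\end{equation}
and so Theorem \ref{thm:xlg} holds with $C=8/3$.
\end{theorem}

\begin{remark}
The first term on the right of \eqref{eq:dist} is nonnegative and is unchanged by $\mphi$.
Hence \eqref{eq:two-sided} gives subspace RIP in the form
\[
  \kappa^{-1}D(\X_1,\X_2)\le D(\Y_1,\Y_2)\le\kappa\,D(\X_1,\X_2).
\]
\end{remark}

The next section shows how the theorem is used and why its constants are the right ones.
The proof in Section \ref{sec:proof} does not depend on it.

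\section{Examples of Near-Isometries on Subspaces}\label{sec:examples}

\subsection{Example: Random Matrices}
The passage to random matrices is the one made in \cite[Section 4]{XLG},
where the probability of \eqref{eq:near} is estimated for many ensembles.

\begin{corollary}
Let $\delta\in(0,1)$. Suppose that a random matrix $\mphi$ satisfies \eqref{eq:near}
with probability at least $1-p$ on each fixed subspace of dimension at most $2d_*$.
Fix $L$ subspaces of dimension at most $d_*$.
With probability at least $1-\binom L2p$, every pair of them satisfies \eqref{eq:main}.
\end{corollary}
\begin{proof}
For each pair, apply Theorem \ref{thm:main} with $\X$ equal to the sum of the two subspaces.
Then take a union bound.
\end{proof}

\subsection{Example: Diagonal Matrices}
Stretching a single coordinate already produces the worst case.

\begin{proposition}
For all $1\le d_1\le d_2$, the factors $\kappa^{\pm2}$ in \eqref{eq:two-sided}
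and $2\delta/(1-\delta)$ in \eqref{eq:main} are best possible.
The smallest admissible constant in Theorem \ref{thm:xlg} is $8/3$.
\end{proposition}
\begin{proof}
Let $\X=\mathbb R^{d_2+1}$ have standard basis $\e_0,\dots,\e_{d_2}$. For $a,b,t>0$ take
\[
  \X_1=\operatorname{span}(\e_1+t\e_0,\e_2,\dots,\e_{d_1}),\qquad
  \X_2=\operatorname{span}(\e_1,\dots,\e_{d_2}),
\]
and $\mphi=\operatorname{diag}(b,a,\dots,a)$.
Put $r=b/a$, so that $\kappa=\max(r,1/r)$.
We have $d_1-\affX^2=t^2/(1+t^2)$,
and $(\Y_1,\Y_2)$ is the same pair with $rt$ in place of $t$. Therefore
\[
  \frac{d_1-\affY^2}{d_1-\affX^2}=\frac{r^2(1+t^2)}{1+r^2t^2}\longrightarrow r^2
  \qquad(t\to0).
\]
This settles \eqref{eq:two-sided}.
Letting $a^2\downarrow1-\delta$ and $b^2\uparrow1+\delta$ respects \eqref{eq:near}
and gives $r^2-1\to2\delta/(1-\delta)$, which settles \eqref{eq:main}.
Thus $C\ge2/(1-\delta)$ for every $\delta<1/4$, that is, $C\ge8/3$.
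Theorem \ref{thm:main} shows that $8/3$ is admissible.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Let $\A\colon\X\to\Y:=\mphi\X$ be the restriction of $\mphi$.
It is a bijection with $\|\A\|\,\|\A^{-1}\|=\kappa$; in particular $\dim\Y_1=d_1$.
Let $\bP_i$ be the orthogonal projection of $\X$ onto $\X_i$ and $\bQ_i$ that of $\Y$ onto $\Y_i$,
and write $\bP_2^\perp=\I-\bP_2$, $\bQ_2^\perp=\I-\bQ_2$. By the definition of affinity,
\begin{equation}\label{eq:defect}
  \|\bP_2^\perp\bP_1\|_{\F}^2=\tr(\bP_1\bP_2^\perp)=d_1-\affX^2,
  \quad\text{and likewise}\quad
  \|\bQ_2^\perp\bQ_1\|_{\F}^2=d_1-\affY^2 .
\end{equation}

Since $\A$ maps $\X_2$ into $\Y_2=\ker\bQ_2^\perp$, and $\A^{-1}$ maps $\Y_1$ into $\X_1$, we have
\[
  \bQ_2^\perp\A=\bQ_2^\perp\A\,\bP_2^\perp,
  \qquad
  \A^{-1}\bQ_1=\bP_1\,\A^{-1}\bQ_1 .
\]
Multiplying these two equations gives
\begin{equation}\label{eq:identity}
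  \boxed{\;\bQ_2^\perp\bQ_1=(\bQ_2^\perp\A)\,(\bP_2^\perp\bP_1)\,(\A^{-1}\bQ_1).\;}
\end{equation}
Orthogonal projections have norm at most $1$, so Lemma \ref{lem:frob} yields
$\|\bQ_2^\perp\bQ_1\|_{\F}\le\kappa\,\|\bP_2^\perp\bP_1\|_{\F}$.
By \eqref{eq:defect} this is the upper bound in \eqref{eq:two-sided}.
The lower bound is the same statement for $\A^{-1}$, which carries $\Y_i$ onto $\X_i$ and has the same $\kappa$.

Finally, \eqref{eq:near} makes $\mphi$ injective on $\X$ and gives
\[
  1-\kappa^{-2}\le\kappa^2-1<\frac{1+\delta}{1-\delta}-1=\frac{2\delta}{1-\delta}.
\]
Subtracting $d_1-\affX^2$ throughout \eqref{eq:two-sided} therefore proves \eqref{eq:main},
and $2/(1-\delta)<8/3$ when $\delta<1/4$. \qed

\section{Discussions}\label{sec:discussions}
We now compare the argument with its predecessors and say what it borrows.

The delicate point in Theorem \ref{thm:xlg} is the factor $d_1-\affX^2$, which can be arbitrarily small.
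In \cite[Section 5]{XLG} it is obtained in stages:
first orthogonal subspaces, then a line against a subspace, then the general case.
The last stage orthogonalizes the image of an ordered principal basis,
and each Gram--Schmidt error term has to be shown to carry the squared sine of the appropriate angle.
In our proof the factor is the squared norm of one operator, $\bP_2^\perp\bP_1$.
By \eqref{eq:identity}, passing to the images multiplies that operator on the left and on the right,
so no error terms arise.

The arguments of \cite{JLG} and \cite{ABSY} aim at the individual principal angles.
In \cite[Section 5]{JLG}, principal vectors and the min-max theorem trap each new angle
between extreme angles of two auxiliary pairs of subspaces, which must then be estimated.
The proof of \cite[Proposition 5.7]{ABSY} starts from a quoted variational characterization of the sines.
To reach Theorem \ref{thm:xlg} along either route, one has to introduce the angles,
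express the affinity through them, characterize the $j$-th angle, compare it before and after the map, and sum.
Section \ref{sec:proof} needs none of these steps and diagonalizes no operator.

The identity also retains the information about individual angles.
Let $\U_i$ be an orthonormal basis of $\X_i$.
The cosines of the principal angles $\theta_1\le\dots\le\theta_{d_1}$ are the singular values of $\U_1^{\T}\U_2$.
The operator $\bP_1\bP_2^\perp\bP_1$ has matrix $\I-\U_1^{\T}\U_2\U_2^{\T}\U_1$ on $\X_1$
and vanishes on the orthogonal complement,
so the $\sin\theta_j$ are the $d_1$ largest singular values of $\bP_2^\perp\bP_1$.
Now replace Lemma \ref{lem:frob} by the inequality $s_j(\bL\bM\bR)\le\|\bL\|\,s_j(\bM)\,\|\bR\|$
for the $j$-th largest singular value \cite[Theorem 3.3.16]{HJ}.
Then \eqref{eq:identity} shows that the principal angles $\psi_j$ of $\Y_1,\Y_2$ satisfy
\[
  \kappa^{-1}\sin\theta_j\le\sin\psi_j\le\kappa\sin\theta_j,\qquad 1\le j\le d_1.
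\]
This is the inequality of \cite{ABSY}, here for any $d_1\le d_2$.

Two ingredients are classical.
Measuring the separation of two subspaces by projecting one onto the complement of the other
goes back at least to Davis and Kahan \cite{DK} and Bj\"orck and Golub \cite{BG},
and it is also the starting point in \cite{ABSY}.
Inserting a projection where it acts trivially, and then taking norms,
is a familiar device in the perturbation theory of pseudo-inverses; see Wedin \cite{W}.
We are not aware of an earlier derivation of subspace RIP from \eqref{eq:identity},
although so elementary an identity may well have been written down in another context.

\section{Conclusion}\label{sec:conclusion}
The theorem of Xu, Li and Gu follows by taking Frobenius norms in one identity between projections.
This gives the optimal constant, removes the restriction $\delta<1/4$,
and treats equal and unequal dimensions alike.
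Taking singular values in the same identity recovers the known bounds for the principal angles.

\end{document}
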